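# Sampling of surfaces and functions from points and tangent planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of bandlimited surfaces from noiseless oriented samples, which are points given together with their tangent planes. Consider an irreducible real trigonometric polynomial that depends on all $n$ variables and has a nonsingular zero, and let $\Lambda$ be its frequency box. We show that $\lceil(|\Lambda|-1)/n\rceil$ random oriented samples determine its zero set with probability one, and that fewer never do. No genericity of the surface or largeness of the bandwidth is assumed. We also consider bandlimited functions on an arbitrary connected real-analytic manifold of dimension $m$. If every side of the frequency box has at least four points, tangential derivatives divide the number of anchor points needed for exact kernel interpolation by $m+1$, up to rounding. The constant four is sharp. Both results follow from a rank criterion that only involves coordinate slices.

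## 1. Introduction

Measurements of shapes often carry directional information. Edge detectors return an orientation with each location, and surface reconstruction algorithms commonly take points with normals as input [1]. For bandlimited signals on the line, derivative measurements can replace sampling locations one for one [2]. It is natural to ask whether the same exchange is possible for surfaces.

Zou and Jacob [3, 4] model a surface as the zero set of a trigonometric polynomial with frequency box $\Lambda$. They show that $|\Lambda|-1$ random points determine any irreducible surface, and that a bandlimited function on the surface is a kernel interpolant of its values at finitely many anchor points. We ask how many points are needed when first-order data are available, for **(a)** the recovery of the surface, and **(b)** the local representation of functions on it.

Counting equations does not answer this question. For example, the values and gradients at three points of the plane give nine equations for a function of bandwidth $3\times3$. They never determine it: some nonzero function of bandwidth $2\times2$ vanishes at the three points, and its square is invisible to all nine measurements. In algebraic geometry this failure is called *secant defectivity*.

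Defectivity has been studied extensively. Curves are never defective, and the defective algebraic surfaces and threefolds have been classified [5, 6]. In higher dimension, exact results are known for projective space [7], for products of lines [8], and for products of projective spaces in degrees at least three [9]. Ballico [10] passes from a nondefective variety to its product with a line, under numerical hypotheses. Taveira Blomenhofer and Casarotti [11] come within $m+1$ points of the expected count for $m$-dimensional invariant varieties in an irreducible representation. A bandlimited surface, however, generally has neither a product structure nor a symmetry. The asymptotic theorem of Alexander and Hirschowitz [12] applies to any variety, but only above a degree that depends on the variety. In (a), the degree is that of the surface itself.

This paper goes beyond these results in three ways.

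**(i)** We find the exact number of oriented samples for every irreducible surface that depends on all the variables, in every dimension (Theorem 2).

**(ii)** We rule out defectivity on every connected real-analytic manifold, algebraic or not, once the frequency box has sides at least four (Theorem 4). This threshold depends neither on the manifold nor on its dimension.

**(iii)** We derive both statements from a criterion with a sharp constant (Theorem 6).

The proof uses two known ideas. One is the exchange argument of Ådlandsvik [13], in the form given in [11]. The other is the differential Horace method [7, 12]. The two were combined for products in [9]. Our contribution is to control the exchange argument by coordinate slices instead of symmetry, so that it applies to the subspaces produced by the Horace method. We prove both ingredients in the form that we need.

## 2. Background

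For a finite nonempty set $\Gamma\subset\mathbb Z^n$, the feature map on the torus $\mathbb R^n/\mathbb Z^n$ is
$$\phi_\Gamma(\mathbf x)=\big[\exp(j2\pi\mathbf k^T\mathbf x)\big]_{\mathbf k\in\Gamma}.$$
A function of bandwidth $\Gamma$ has the form $f=\mathbf a^T\phi_\Gamma$. We also regard it as a Laurent polynomial in $z_i=\exp(j2\pi x_i)$. A *box* is a product of integer intervals, and its *sides* are their cardinalities. We write $\Gamma:\Lambda=\{\mathbf k:\mathbf k+\Lambda\subset\Gamma\}$.

Let $\psi=\mathbf c^T\phi_\Lambda$ be real-valued, where $\Lambda$ is the smallest box containing its frequencies. Let $\mathcal P[\psi]$ be the polynomial without monomial factors obtained by multiplying $\psi$ by a monomial.

**Definition.** For $n\ge2$, the set $\mathcal S=\{\psi=0\}$ is an *irreducible surface of bandwidth $\Lambda$* if $\mathcal P[\psi]$ is irreducible over $\mathbb C$ and the regular part $\mathcal S^\circ=\{\psi=0,\ \nabla\psi\ne0\}$ is nonempty.

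We allow $\mathcal S$ to be singular or disconnected. We will assume that $\psi$ depends on all the variables; otherwise $\mathcal S$ is a cylinder and the unused coordinates can be dropped. Since $\Lambda$ is symmetric, its sides are then at least three.

Let $\mathcal M$ be an $m$-dimensional submanifold of the torus, for instance $\mathcal S^\circ$. An *oriented sample* is a point of $\mathcal M$ together with its tangent space. For samples at $\mathbf X=(\mathbf x_1,\dots,\mathbf x_N)$, the *oriented feature matrix* $\Psi_\Gamma(\mathbf X)$ has the columns
$$\phi_\Gamma(\mathbf x_i),\qquad \partial_{\mathbf v}\phi_\Gamma(\mathbf x_i),\qquad i=1,\dots,N,$$
where $\mathbf v$ runs through a finite spanning set of the tangent space at $\mathbf x_i$. Its column space does not depend on these sets, and lies in the span of $\phi_\Gamma(\mathcal M)$. If $P$ is the dimension of that span, then
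$$\operatorname{rank}\Psi_\Gamma(\mathbf X)\le\min\{(m+1)N,\;P\}.\tag{1}$$
Samples are called *random* if they are independent and have densities with respect to the volume measure of $\mathcal M$. The densities may be supported on a small patch.

**Lemma 1.** *Let $\mathcal S$ be an irreducible surface. A trigonometric polynomial that vanishes on a subset of $\mathcal S^\circ$ of positive measure is divisible by $\psi$. For $\mathcal M=\mathcal S^\circ$ and a box $\Gamma\supset\Lambda$, we therefore have $P=|\Gamma|-|\Gamma:\Lambda|$.*

*Proof.* By analyticity, the function vanishes on an open piece of $\mathcal S^\circ$, which we may take to be a real-analytic graph. It then vanishes on the complexified graph, which is open in the irreducible hypersurface $\{\mathcal P[\psi]=0\}$. The Nullstellensatz gives divisibility. Smallest boxes add under multiplication, so $\psi h$ has bandwidth $\Gamma$ exactly when $h$ has bandwidth $\Gamma:\Lambda$. ∎

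## 3. Surface recovery from oriented samples

Both $\psi$ and its tangential derivatives vanish on the surface, so
$$\mathbf c^T\Psi_\Lambda(\mathbf X)=0.\tag{2}$$
If the left null space is a line, one singular value decomposition recovers $\mathbf c$ up to scale. Only the tangent planes enter (2), and the sign and length of $\nabla\psi$ are not needed.

### 3.1. Irreducible surfaces

**Theorem 2.** *Let $\mathcal S$ be an irreducible surface of bandwidth $\Lambda$ whose polynomial depends on all $n$ variables. For every box $\Gamma\supset\Lambda$ and every $N$, random oriented samples of $\mathcal S^\circ$ satisfy, with probability one,*
$$\operatorname{rank}\Psi_\Gamma(\mathbf X)=\min\{nN,\;|\Gamma|-|\Gamma:\Lambda|\}.\tag{3}$$
*In particular, (2) determines $\mathcal S$ with probability one if*
$$N\ge(|\Lambda|-1)/n.$$
*For smaller $N$, any $N$ oriented samples of $\mathcal S^\circ$ are shared by a different irreducible surface of bandwidth $\Lambda$.*

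The proof is in Section 5. The table compares the resulting counts with those for points alone.

| Bandwidth | Points [3] | Oriented samples |
|---|---|---|
| $3\times3$ | 8 | 4 |
| $3\times3\times3$ | 26 | 9 |
| $5\times5\times5$ | 124 | 42 |
| $3\times3\times3\times3\times3$ | 242 | 49 |

### 3.2. Union of irreducible surfaces

Let $\mathcal S_1,\dots,\mathcal S_C$ be distinct irreducible surfaces, with polynomials $\psi_i$ and bandwidths $\Lambda_i$. Put $\Gamma_i=\Lambda_1+\dots+\Lambda_i$ and $\Gamma_0=\{0\}$. The union is the zero set of $\psi=\psi_1\cdots\psi_C$, which has bandwidth $\Lambda=\Gamma_C$.

**Corollary 3.** *Suppose that each $\psi_i$ depends on all the variables, and that $\mathcal S_i^\circ$ receives $N_i\ge(|\Gamma_i|-|\Gamma_{i-1}|)/n$ random oriented samples. Then (2) determines $\psi$ up to scale with probability one.*

*Proof.* Suppose that $f$ has bandwidth $\Gamma_C$ and that all its sampled values and tangential derivatives vanish. Since $\Gamma_C:\Lambda_C=\Gamma_{C-1}$, equation (3) shows that $f$ vanishes on $\mathcal S_C^\circ$. Thus $f=\psi_Ch$, with $h$ of bandwidth $\Gamma_{C-1}$. By Lemma 1, $\psi_C$ is almost surely nonzero at the samples on the other surfaces. Hence $h$ and its tangential derivatives vanish there, and we conclude by induction on $C$. ∎

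A one-dimensional null space requires at least $\lceil(|\Lambda|-1)/n\rceil$ samples in total. The smallest allocation in Corollary 3 exceeds this by at most $C-1$. For two surfaces of bandwidth $3\times3\times3$, it uses $9+33=42$ samples and meets the bound. The recovery does not need to know which surface a sample came from.

## 4. Local representation of functions

Data often lie on sets of high codimension, which need not be algebraic. We now allow such sets. Call $\Gamma$ *thick* if, for each coordinate direction, every point of $\Gamma$ belongs to a run of four consecutive points of $\Gamma$ in that direction. Every box with sides at least four is thick, and so is every finite union of such boxes.

**Theorem 4.** *Let $\mathcal M$ be a connected real-analytic submanifold of the torus, of any dimension $1\le m\le n$, and let $\Gamma$ be thick. For every $N$, random oriented samples give equality in (1) with probability one.*

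The number four cannot be lowered, even in a single direction. Let $\mathcal M$ be the whole two-dimensional torus and let $\Gamma$ have sides $3$ and $2a+1$. Any $N=2a+1$ points are zeros of a nonzero function of bandwidth $2\times(a+1)$. Its square, shifted into $\Gamma$, shows that the rank is less than $3N=P$.

The rank formulas give a first-order version of the kernel representation in [3].

**Proposition 5.** *In the setting of Theorem 2, with $\mathcal M=\mathcal S^\circ$, or of Theorem 4, take $N\ge P/(m+1)$ random anchors and write $\Psi=\Psi_\Gamma(\mathbf X)$. With probability one, every $f=\mathbf a^T\phi_\Gamma$ satisfies*
$$f(\mathbf x)=\mathbf y^T\mathbf K^\dagger\kappa(\mathbf x)\qquad\text{for all }\mathbf x\in\mathcal M.$$
*Here $\mathbf y^T=\mathbf a^T\Psi$ lists the values and tangential derivatives of $f$ at the anchors, $\mathbf K=\Psi^H\Psi$, and $\kappa(\mathbf x)=\Psi^H\phi_\Gamma(\mathbf x)$. If $N<P/(m+1)$, these data do not determine $f$ on $\mathcal M$.*

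*Proof.* The matrix $\Psi\mathbf K^\dagger\Psi^H$ is the orthogonal projection onto the column space of $\Psi$. When the rank is $P$, this space contains $\phi_\Gamma(\mathcal M)$. When the rank is less than $P$, some $\mathbf a$ annihilates the columns but not $\phi_\Gamma(\mathcal M)$. ∎

The entries of $\mathbf K$ and $\kappa$ are values and derivatives of the Dirichlet kernel $\phi_\Gamma(\mathbf x)^H\phi_\Gamma(\mathbf x')$. For example, a function of bandwidth $13\times13\times13$ on an irreducible surface of bandwidth $3\times3\times3$ needs 289 anchors instead of $13^3-11^3=866$.

## 5. Rank of the oriented feature matrix

### 5.1. A criterion on coordinate slices

Let $\Omega\subset\mathbb C^m$ be an open polydisc and put $q=m+1$. Let $V$ be a space of holomorphic functions on $\Omega$ of finite dimension $D$. The *jet* of $f$ at $p$ is
$$J_pf=(f,\partial_1f,\dots,\partial_mf)(p)\in\mathbb C^q.$$
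For a subspace $E\subset V$ and a tuple $Y\in\Omega^N$, put
$$E(Y)=\{f\in E: J_pf=0\text{ for all }p\in Y\},\qquad d_N(E)=\min_Y\dim E(Y).$$
We call $Y$ *$E$-general* if it attains the minimum. Such tuples form a dense open set, because a holomorphic matrix on a connected domain has its maximal rank on a dense open set.

A *slice* is a subset of $\Omega$ obtained by fixing some coordinates, possibly none or all.

**Theorem 6.** *Assume the following.*

**(A)** *For each $i$ there is a subspace $W_i$ with $V=W_i+z_iW_i$.*

**(B)** *The functions in $V$ have no common zero, and $\dim V|_L>3\dim V|_{L'}$ whenever the slice $L'$ is obtained from the slice $L$ by fixing one more coordinate.*

*Then $d_N(V)=\max\{D-qN,0\}$ for every $N$.*

The $3\times3$ example in the introduction shows that the inequality in (B) has to be strict.

### 5.2. The contribution of one more point

For a subspace $E\subset V$, write $d_N=d_N(E)$ and $\Delta_N=d_N-d_{N+1}$. If $Y\in\Omega^N$ is $E$-general, then $\dim J_pE(Y)\le\Delta_N$, with equality when $(Y,p)$ is also $E$-general. It follows that
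$$q\ge\Delta_0\ge\Delta_1\ge\cdots,\qquad \Delta_N\ge\min\{d_N,2\}.\tag{4}$$
The first statement holds because adding a point shrinks $E(Y)$. For the second, two independent functions have a nonconstant ratio, so their jets are independent somewhere. In particular, $\sum_N\Delta_N=\dim E$.

We say that $E$ *stalls at level $r$* if $0<r<q$ and $\Delta_a=\Delta_{a+1}=r$ for some $a$. By (4), this forces $2\le r\le m$. Put
$$\sigma_r(E)=\sum_{N\ge0}\min\{\Delta_N,r\}.$$

**Lemma 7.** *Assume (B). If a subspace $E\subset V$ stalls at level $r$, then $\sigma_r(E)\le(D-1)/3^{q-r}$.*

*Proof.* Let $\Delta_a=\Delta_{a+1}=r$. Let $G$ be the set of $(Y,p)\in\Omega^a\times\Omega$ such that $Y$ and $(Y,p)$ are $E$-general. On this dense open set, $J_pE(Y)$ has dimension $r$ and varies continuously.

We first show that this space does not depend on $Y$. Suppose that every subtuple of $(Y,Y',p)$ is $E$-general. Take $a+1$ points $Z$ from $(Y,Y')$, and any $a$ of them, $Z_0$. Then $J_pE(Z)\subset J_pE(Z_0)$. Both spaces have dimension $r$, so they are equal. Exchanging the points of $Y$ for those of $Y'$ one at a time gives $J_pE(Y)=J_pE(Y')$. By continuity, this holds whenever $(Y,p)$ and $(Y',p)$ lie in $G$.

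Let $G_0$ be the projection of $G$ to $\Omega^a$, and put $U=\sum_{Y\in G_0}E(Y)$. Finitely many summands suffice. For each of them, the set of $p$ with $(Y,p)\in G$ is dense and open. Hence $\dim J_pU=r$ on a dense open set.

For $Y\in G_0$ we have $U(Y)=E(Y)$, so $d_a(U)=d_a(E)$ and $\Delta_a(U)=r$. Applying (4) to $U$ gives
$$\dim U\ge ra+d_a(E)=\sigma_r(E).$$

To bound $\dim U$, take a basis $f_0,f_1,\dots$ of $U$, and a point $p$ near which $f_0\neq0$ and the jet rank of $U$ is $r$. The map $F=(f_i/f_0)_{i\ge1}$ has constant rank $r-1$ near $p$. Choose $r-1$ independent columns of its Jacobian at $p$, and let $L$ be the slice through $p$ on which exactly those coordinates vary.

By the constant rank theorem, every value that $F$ takes near $p$ is also taken on $L$. Each $f\in U$ equals $f_0$ times an affine function of $F$. So if $f$ vanishes on $L$, it vanishes near $p$, and hence everywhere. Thus $\dim U\le\dim V|_L$. The slice $L$ has codimension $q-r$, and (B) gives the bound. ∎

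### 5.3. Proof of Theorem 6

We use induction on $m$. The case $m=1$ follows from (4), so let $m\ge2$.

Fix a slice $H=\{z_m=c\}$ and use coordinates $(y,t)$ with $t=z_m-c$. The space $V|_H$ inherits (A) and (B), so the theorem holds for it. Jets along $H$ have $m$ entries. Define integers by
$$D=qN_0+e,\qquad \tau=\dim V|_H=ms+\varepsilon,\qquad u=N_0-s-\varepsilon,$$
where $0\le e\le m$ and $0\le\varepsilon\le m-1$.

Each point lowers the dimension by at most $q$. It therefore suffices to prove $d_{N_0}(V)\le e$ and $d_{N_0+1}(V)=0$. We will place $s$ points on $H$, $\varepsilon$ points close to $H$, and $u+1$ points in general position.

**Step 1: numerical bounds.** Condition (B) gives
$$D\ge3\tau+1,\qquad \tau\ge\frac{3^m-1}{2}\ge m\left(\binom m2+1\right)\ge m^2.$$
Consequently
$$s>\binom m2,\qquad s-\varepsilon\ge\binom m2+2-m\ge\frac m2,\qquad D-1\ge3m^2.\tag{5}$$
We also need
$$mu+e+1-\binom{m-1}2>\frac{D-1}3.\tag{6}$$
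To check this, note that $mu+e=(mD+e)/q-\tau-(m-1)\varepsilon$. Since $\tau\le(D-1)/3$, the left side of (6) minus the right side is at least
$$\frac{(m-2)D}{3q}+\frac53-(m-1)\varepsilon-\binom{m-1}2\;\ge\;\frac23+(m-2)\left(\frac D{3q}-\frac{3m-1}2\right).$$
The last expression is positive for $m=2$, and for $m=3$ when $D>40$. It is positive for $m\ge4$, because then $2D\ge3^{m+1}-1\ge3q(3m-1)$. The only remaining case is $m=3$, $D=40$. There $\tau=13$ and $\varepsilon=1$, and the first expression equals $2$. This proves (6).

Since $e\le m$, inequality (6) implies
$$u+1>\frac{D-1}{3m}+\frac{m-3}2.\tag{7}$$
In particular, $u\ge0$.

**Step 2: the points on $H$.** By induction, the jets at $s$ general points of $H$ leave an $\varepsilon$-dimensional subspace of $V|_H$. Evaluation at $\varepsilon$ general points is injective on that subspace. As $\varepsilon\le s$, we can fix $b_1,\dots,b_\varepsilon\in H$ with two properties.

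- **(T1)** The jets along $H$ at the $b_l$ impose $m\varepsilon$ independent conditions on $V|_H$.
- **(T2)** For $(a_1,\dots,a_s)$ in a dense open subset of $H^s$, an element of $V|_H$ is determined by its jets at the $a_i$ and its values at the $b_l$.

Define
$$Q=\{f\in V: f|_H=0,\ \partial_tf|_H=0\},$$
$$R=\{f\in V: f|_H=0,\ \partial_tf|_H\text{ has zero jet at every }b_l\}.$$
The functions in $V$ that vanish on $H$ form a space of dimension $D-\tau$. By (A), this space contains $tW_m$, and $W_m|_H=V|_H$. Its image under $f\mapsto\partial_tf|_H$ therefore contains $V|_H$. Together with (T1), this gives
$$\dim R=D-\tau-m\varepsilon=qu+s+e,\tag{8}$$
$$\dim Q\le D-2\tau=qu+e-(m-1)(s-\varepsilon)\le qu+e-\binom m2.\tag{9}$$

**Step 3: $d_u(R)=s+e$ and $\Delta_u(R)\ge e$.** Suppose that $R$ stalls at level $r$. Since $r3^{q-r}\ge3m$, Lemma 7 gives
$$\dim R\le\frac qr\,\sigma_r(R)<\frac{qD}{3m}.$$
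On the other hand, (8) and $D\ge3m^2$ give
$$\dim R>\frac{2D}3-m(m-1)\ge\frac{qD}{3m}.$$
So $R$ does not stall. Hence, for $R$, the inequality $\Delta_N\le r\le m$ implies $d_N\le\binom{r+1}2$.

For $N<u$, (8) and (5) give $d_N\ge s+q>\binom{m+1}2$, so $\Delta_N=q$. Therefore $d_u=s+e$. If $\Delta_u<e$, then $d_u\le\binom e2\le\binom m2<s$, a contradiction.

**Step 4: $d_u(Q)\le e$ and $d_{u+1}(Q)=0$.** Suppose that one of these fails, so that $d_u(Q)>0$. Let $r$ be the lowest level at which $Q$ stalls, and put $r=q$ if there is none. Each of $2,\dots,r-1$ occurs at most once among the increments $\Delta_N$ of $Q$. Together these increments fall short of $r$ by at most $\binom{r-1}2$. We claim that
$$\sigma_r(Q)\ge ru+1+\min\{e,r\}-\binom{r-1}2.\tag{10}$$

If $d_{u+1}>0$, then $\Delta_0,\dots,\Delta_u\ge2$ and $\Delta_{u+1}\ge1$. Thus $\sigma_r(Q)\ge r(u+1)+1-\binom{r-1}2$.

If $d_{u+1}=0$, then $\Delta_0,\dots,\Delta_{u-1}\ge2$ and $\Delta_u=d_u\ge e+1$. Moreover $\Delta_u\le r$, because it is the last nonzero increment. Thus $\sigma_r(Q)\ge ru+e+1-\binom{r-1}2$. This proves (10).

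For $r=q$ we have $\sigma_r(Q)=\dim Q$, and (10) contradicts (9). For $r=m$, (10) and (6) contradict Lemma 7. For $2\le r\le m-1$, we combine (10), (7) and $D-1\ge6m$:
$$\sigma_r(Q)\ge r\left(u+1-\frac{r-1}2\right)>r\left(\frac{D-1}{3m}-\frac12\right)\ge\frac{r(D-1)}{4m}.$$
This also contradicts Lemma 7, since $r3^{q-r}\ge9(m-1)\ge4m$.

**Step 5: moving the $b_l$ off $H$.** Choose $Y\in\Omega^u$ and $p\in\Omega$ such that $Y$ and $(Y,p)$ are general for both $R$ and $Q$. By Steps 3 and 4, a general linear map $\ell:\mathbb C^q\to\mathbb C^e$ makes $\ell\circ J_p$ surjective on $R(Y)$ and injective on $Q(Y)$. Put
$$B=\{f\in V(Y):\ell(J_pf)=0\}.$$
Then $\dim(B\cap R)=s$ and $B\cap Q=0$, so $f\mapsto\partial_tf|_H$ is injective on $B\cap R$. We can therefore choose $a_1,\dots,a_s$ as in (T2) such that
$$f\in B\cap R\ \text{ and }\ \partial_tf(a_i,0)=0\text{ for all }i\quad\Longrightarrow\quad f=0.\tag{11}$$

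We claim that, for small $\eta\ne0$, no nonzero $f\in B$ has zero jet at all the points $(a_i,0)$ and $(b_l,\eta)$. Otherwise there are such functions $f_\eta$ of unit norm, converging to some $f\ne0$ along a sequence $\eta\to0$. Write
$$f_\eta(y,t)=g_\eta(y)+t\,h_\eta(y)+O(t^2).$$
The remainder is locally uniform, together with its derivatives, because $V$ is finite-dimensional.

The condition $\partial_tf_\eta(b_l,\eta)=0$ gives $h_\eta(b_l)=O(\eta)$. Then $f_\eta(b_l,\eta)=0$ gives $g_\eta(b_l)=O(\eta^2)$. The jets of $g_\eta$ vanish at the $a_i$, so (T2) yields $\|g_\eta\|=O(\eta^2)$. Finally, $\nabla_yf_\eta(b_l,\eta)=0$ gives $\nabla h_\eta(b_l)=O(\eta)$.

In the limit, $f\in B\cap R$ and $\partial_tf(a_i,0)=0$ for all $i$. This contradicts (11) and proves the claim.

Let $Y^*$ consist of $Y$, the $(a_i,0)$ and the $(b_l,\eta)$. It has $N_0$ points, and the claim says that $\ell\circ J_p$ is injective on $V(Y^*)$. Hence $d_{N_0}(V)\le e$ and $d_{N_0+1}(V)=0$. ∎

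### 5.4. Exponential features

**Lemma 8.** *Let $\Omega\subset(\mathbb C^*)^m$ be a polydisc, let $\gamma:\Omega\to(\mathbb C^*)^{n-m}$ be holomorphic, and let $V$ be spanned by the monomials $(z,\gamma(z))^{\mathbf k}$, $\mathbf k\in\Gamma$. Then (A) and (B) hold in each of the following cases.*

1. *$\Gamma$ is thick.*
2. *$n=m+1$, $\Gamma$ is a box with sides at least three, and some Laurent polynomial $F$ supported in $\Gamma$ vanishes on the graph of $\gamma$, while each $\partial_iF$ is nowhere zero on that graph.*

*Proof.* Monomials have no zeros. In case 2 we may translate $\Gamma$ so that its lowest corner is the origin, since this only multiplies $V$ and $F$ by a monomial.

Fix $i\le m$. Put $\lambda=3$ in case 1 and $\lambda=2$ in case 2. Let $W$ be spanned by the monomials whose exponents begin a run of $\lambda+1$ points of $\Gamma$ in direction $i$. Then $V=\sum_{l=0}^{\lambda}z_i^lW$, which implies (A).

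Let $L$ be a slice on which $z_i$ varies, and let $L'=L\cap\{z_i=c\}$. Since $W|_{L'}=V|_{L'}$, we can choose $w_1,\dots,w_\rho\in W$ whose restrictions form a basis of $V|_{L'}$. On $L$, no nontrivial combination of the $3\rho$ functions $(z_i-c)^lw_a$, $l=0,1,2$, vanishes to order three along $L'$. To prove (B), it thus suffices to find a nonzero element of $V|_L$ that does.

In case 1, take $(z_i-c)^3w_1$. In case 2, put
$$w(z)=F(z_1,\dots,z_{i-1},c,z_{i+1},\dots,z_m,\gamma(z)).$$
This function lies in $W$, since it uses only monomials with $k_i=0$. Subtracting $F(z,\gamma(z))=0$ shows that $w=0$ and $\partial_iw=-\partial_iF\ne0$ on $L'$. So $(z_i-c)^2w$ has the required property. ∎

**Proof of Theorem 4.** After permuting coordinates, a piece of $\mathcal M$ is a real-analytic graph over the first $m$ of them. In the variables $z_i$, it extends to the graph of a holomorphic map $\gamma$ on a small polydisc $\Omega$.

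The real points, meaning those with all $|z_i|=1$, form a uniqueness set for holomorphic functions on $\Omega$, and likewise on $\Omega^N$. Since $\mathcal M$ is connected, the space $V$ of Lemma 8 has dimension $P$. At a real tuple $Y$, the oriented feature matrix has rank $P-\dim V(Y)$. By Lemma 8 and Theorem 6, equality in (1) holds at some complex tuple, and hence at some real tuple.

The tuples of lower rank are cut out, in charts, by real-analytic minors. They form a proper analytic subset of the connected manifold $\mathcal M^N$, which has measure zero. ∎

**Proof of Theorem 2.** Let $Z\subset(\mathbb C^*)^n$ be the complex zero set of $\psi$. Each $\partial_i\mathcal P[\psi]$ is nonzero and has lower degree in $z_i$ than $\mathcal P[\psi]$, so it is not divisible by $\psi$. By Lemma 1, all these derivatives are nonzero at some point of $\mathcal S^\circ$. Near this point, $Z$ is a graph as in case 2 of Lemma 8, with $F=\psi$.

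At every regular point, real or complex, the tangent space is spanned by the fields $\psi_{x_a}\partial_{x_b}-\psi_{x_b}\partial_{x_a}$. With this spanning set, the entries of $\Psi_\Gamma$ are Laurent polynomials in the sample points. By Theorem 6 and Lemma 1, some minor of the size given in (3) is not identically zero on $Z^N$.

By Lemma 1, substituting a random point of $\mathcal S^\circ$ for the first argument almost surely leaves a function that is not identically zero on $Z^{N-1}$. Repeating this $N$ times proves (3). For $\Gamma=\Lambda$ and $nN\ge|\Lambda|-1$, the left null space is therefore spanned by $\mathbf c$.

Now let $nN<|\Lambda|-1$. For any samples, the functions in the left null space form a space of dimension at least two that is closed under complex conjugation. It contains a real $f$ independent of $\psi$, and $f$ does not vanish identically on $\mathcal S^\circ$ by Lemma 1.

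For small real $\delta\ne0$, the function $\psi+\delta f$ has bandwidth $\Lambda$, the same oriented samples, and a different zero set. It is also irreducible. Indeed, for each of the finitely many nontrivial splittings of the multidegree, the corresponding products form a closed set that does not contain $\mathcal P[\psi]$. ∎

**Remark.** By Terracini's lemma, Theorem 6 and Lemma 8 also show that every irreducible subvariety of $(\mathbb P^1_{\mathbb C})^n$ is secant nondefective in its linear span when embedded by $\mathcal O(e_1,\dots,e_n)$ with all $e_i\ge3$. For a hypersurface whose multidegree has all entries $d_i\ge1$, it suffices that $e_i\ge\max\{d_i,2\}$.

## 6. Conclusion

Tangent planes reduce the number of random samples that determine an irreducible bandlimited surface from $|\Lambda|-1$ to exactly $\lceil(|\Lambda|-1)/n\rceil$, provided that the surface depends on all $n$ variables. For thick frequency sets, tangential derivatives give the corresponding saving in anchor points on every connected real-analytic manifold. These results concern exact data and do not bound the condition number of the oriented feature matrix. For unions of surfaces we gave a sufficient allocation of samples, and we have not characterized all allocations that succeed.
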